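# OPUS: Online Prequential Unbiased multi-Scale Loss Estimation at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitoring an online learner requires an estimate of the expected loss of its newest model, which has been tested on almost no data. The OEUVRE estimator of Pardeshi, Wilder and Singh has mean squared error $O(\max\{1/t,\sigma_t\})$, where $\sigma_t$ bounds the change in loss over one step. For mirror descent, implicit updates, dual averaging and follow-the-regularized-leader with learning rate $1/\sqrt t$, this is $O(t^{-1/2})$. We give an unbiased, tuning-free estimator, OPUS, with error $O(\log t/t)$ for all four families, for convex Lipschitz training losses and any Lipschitz evaluation loss of bounded variance. No estimator has a better dimension-free rate, and no choice of weights takes OEUVRE below order $t^{-1/2}$. For arbitrary learners, OPUS matches OEUVRE's optimally tuned bound up to a constant, and it is minimax optimal for every modulus of multi-step stability. It stores $O(\log t)$ models. A variant with two evaluations per sample and constant memory has error $O(t^{-1+\varepsilon})$ for the four families, for any fixed $\varepsilon>0$.

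## 1 Introduction

Decisions to stop training, deploy a model or switch learners depend on the expected loss of the model now in hand. In the prequential protocol [8, 12], each sample tests the learner before it trains it. No data are wasted, but almost all recorded losses belong to models that have since been replaced.

Pardeshi, Wilder and Singh [19] correct for this with OEUVRE, which tests each sample on two consecutive models. Their main rate theorem [19, Theorem 4] bounds its mean squared error by $O(\max\{1/t,\sigma_t\})$, where $\sigma_t$ is a known deterministic bound on one-step stability. Four of the six paradigms they tabulate have $\sigma_t\asymp t^{-1/2}$ at the usual learning rate. For these, accuracy $\epsilon$ takes order $\epsilon^{-4}$ samples, whereas a fixed model needs order $\epsilon^{-2}$.

A one-step bound allows $k$ steps of size $\sigma$ to add up to $k\sigma$. Convex learners on i.i.d. data move much less. In an averaged sense, $k$ steps carry them a distance of only $\sigma\sqrt k$. To benefit from this, an estimator has to compare models that are far apart in time.

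We introduce OPUS, which telescopes the current loss along checkpoints of geometrically increasing age. Its variance equals, within constant factors, a weighted sum of squared changes over all lags (Theorem 2). This implies the OEUVRE rate under weaker assumptions and without tuning (Corollary 3). Our main result is that the sum is $O(\log t/t)$ for all four slow paradigms (Theorem 4). The sample cost of accuracy $\epsilon$ therefore falls to $O(\epsilon^{-2}\log(1/\epsilon))$.

We then show that these bounds are sharp, even against estimators that know the learner and keep all the data (Theorems 7 and 8). We also give computable confidence intervals of nearly parametric width (Theorem 9), and a version that runs in constant time and memory (Theorem 10).

## 2 Related Work

The closest work is [19], whose setting we adopt. Its recursion has the form of the STORM gradient estimator [6]. Luo et al. [16] prove high-probability bounds for a general family of such recursions with predictable weights, again in terms of consecutive iterates. Progressive validation [3] has error $O(1/t)$, but for the average loss of all past models. Aolaritei et al. [1] build confidence sequences for the optimization error of strongly convex SGD, which is a different target.

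Suppose that replacing any one training sample changes a bounded loss by at most $\beta$ [4]. Then the training error has mean squared error $O(\beta^2+1/t)$ [11], and log-free bounds on all moments are now known [18]. This estimate re-evaluates the whole sample at each step. Its hypothesis can also fail for gradient descent on nonsmooth convex losses [2], which we cover.

The proof of Theorem 4 adapts the suffix-averaging argument of Shamir and Zhang [21]. That argument discards a squared distance between iterates, and we show that the discarded terms control our variance. When the monitored loss is the training loss, last-iterate bounds [15] place both the current risk and the plain prequential mean near the optimal risk. For projected gradient descent this gives a biased estimate with error $O(\log^2t/t)$, and better when the last iterate converges faster. It says nothing about other evaluation losses.

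Telescoping over scales is the idea behind multilevel Monte Carlo [13] and nested variance reduction [23]. Recursive PAC-Bayes [22] decomposes a final risk into excess losses of successive posteriors, each evaluated on a suffix of the data. Geometrically aged summaries are standard in streaming algorithms [7]. Our lower bounds borrow from Shalev-Shwartz et al. [20] the device of a coordinate that the sample has not revealed. Our contributions are the variance characterization, the rates for online learners and their optimality.

## 3 Problem Setup

Samples $z_1,z_2,\dots$ are i.i.d. from $\mathcal D$. Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$ and the learner's independent random seed. The loss function $\ell_t(\cdot)$ of the $t$-th model is determined by $\mathcal F_{t-1}$. We set $\ell_s\equiv0$ for $s\le0$.

For a random function $h$, write
$$\overline h=\int h\,d\mathcal D,\qquad \|h\|_{\rm v}^2=\mathbb E\big[\overline{h^2}-\overline h^{\,2}\big].$$
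This seminorm comes from a semi-inner product $\langle\cdot,\cdot\rangle_{\rm v}$. We assume $\mathbb E\,\overline{\ell_t^2}<\infty$. After seeing $z_t$, an estimator must approximate the random quantity $\overline{\ell_t}$.

For deterministic weights $\gamma_t\in[0,1]$, OEUVRE is
$$L^{\rm O}_1=\ell_1(z_1),\qquad L^{\rm O}_t=\ell_t(z_t)+(1-\gamma_t)\big(L^{\rm O}_{t-1}-\ell_{t-1}(z_t)\big).$$
Suppose the variances of $\ell_t$ and $\ell_t-\ell_{t-1}$ are at most $b^2$ and $\sigma_t^2$ for every history. Then [19] bounds its mean squared error by
$$V_1^\uparrow=b^2,\qquad V_t^\uparrow=(\gamma_tb+(1-\gamma_t)\sigma_t)^2+(1-\gamma_t)^2V^\uparrow_{t-1}.\tag{1}$$
The rate $O(\max\{1/t,\sigma_t\})$ is obtained by tuning the weights in (1).

### 3.1 The OPUS Estimator

Fix an integer base $B\ge2$. We take $B=2$ except in Section 6. Draw digits $\zeta_0,\zeta_1,\dots$ uniformly from $\{0,\dots,B-1\}$, independently of each other, the data and the learner. They define nested, randomly shifted grids
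$$\mathcal T_j=\Big\{c\in\mathbb Z:\ c\equiv\sum_{i<j}\zeta_iB^i \pmod{B^j}\Big\},\qquad j\ge0.$$

The *age* of $c$ at time $t$ is $t-c+1$. Let $c_j=c_j(t)$ be the unique point of $\mathcal T_j$ whose age $n_j$ lies in $[B^j,2B^j)$. Then $t=c_0>c_1>\cdots$, and $n_j$ is uniform on the integers in its range. The differences $d_j=\ell_{c_j}-\ell_{c_{j+1}}$ sum to $\ell_t$. OPUS averages each difference over the samples that trained neither of its two models:
$$L_t=\sum_{j:\,c_j\ge1}\frac1{n_j}\sum_{u=c_j}^td_j(z_u),\qquad M_t=L_t-\overline{\ell_t}.\tag{2}$$

For $c\in\mathcal T_j$ with $c\ge1$, call $(j,c)$ a *link*. It is *open* while the age of $c$ lies in $[1,2B^j)$.

**Lemma 1 (Streaming form).** *Whenever $c_j(t)=c$, the point $c_{j+1}(t)$ takes the same value $p_j(c)$, which depends only on the grids. Algorithm 1 computes (2) with at most two open links per level. For $B=2$, it stores and evaluates at most $2\lceil\log_2t\rceil+1$ models at time $t$.*

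> **Algorithm 1 (OPUS).** At each time $t$:
> 1. Open $(j,t)$ for every $j$ with $t\in\mathcal T_j$. Drop expired links, and drop each model $c$ that has no open link $(j,c)$.
> 2. For every open link $(j,c)$, add $\ell_c(z_t)-\ell_{p_j(c)}(z_t)$ to its running sum $\Sigma_{j,c}$.
> 3. Output $L_t=\sum_{j:\,c_j\ge1}\Sigma_{j,c_j}/n_j$ and pass $z_t$ to the learner.

Appendix A.1 proves the lemma. No sample is stored, and the learner runs unchanged. The error is governed by the *lag energy*
$$\mathcal E_t=\sum_{k\ge1}\frac{\|\ell_t-\ell_{t-k}\|_{\rm v}^2}{(k+1)^2}.$$
Its terms with $k\ge t$ add up to at most $\|\ell_t\|_{\rm v}^2/t$.

**Theorem 2 (Variance).** *For every learner and every $t\ge1$, $\mathbb E M_t=0$ and*
$$\tfrac34\,\mathcal E_t\le\mathbb E M_t^2\le3\,\mathcal E_t.$$

The proof is in Appendix A.2. Expectations include the random shift, which spreads the checkpoints evenly over the lags.

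**Corollary 3 (Comparison with OEUVRE).** *Suppose $\|\ell_s\|_{\rm v}\le b$ for $s\le t$ and $\|\ell_s-\ell_{s-1}\|_{\rm v}\le\sigma_s$ for $2\le s\le t$. Then*
$$\mathbb E M_t^2\le48\min_{\gamma_2,\dots,\gamma_t\in[0,1]}V_t^\uparrow.$$

See Appendix A.3. Thus OPUS attains the rate of [19, Theorem 4] without being told $b$, $\sigma_t$ or their orders. Stability is needed only on average over histories, so data-dependent learning rates are allowed.

## 4 Learning Algorithms with Small Lag Energy

| Learner and evaluation loss | Bound from [19] | OPUS |
|---|---|---|
| Any $\sigma_t$-stable learner | $\max\{1/t,\sigma_t\}$, tuned | same, untuned |
| OMD, IOL, RDA, FTRL; Lipschitz loss | $t^{-1/2}$ | $\log t/t$ |
| Same learners; $\alpha=1/2$ in (3) | $t^{-1/4}$ | $\sqrt{\log t/t}$ |
| Smooth nonconvex SGD; time-averaged | $t^{-1/2}$ | $t^{-3/4}$ |

*Table 1: Orders of mean squared error. The last three rows use learning rates of order $1/\sqrt t$.*

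Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, and let $R$ be 1-strongly convex on $\mathcal W$ for a norm $\|\cdot\|$. The training loss $\phi(\cdot,z)$ is convex and $G(z)$-Lipschitz, with $\mathbb E\,G(z)^2\le G^2$. Its mean $\Phi$ is finite and has a minimizer $w^*\in\mathcal W$.

At step $r$ the learner uses a function $\psi_r$. This is either $\phi(\cdot,z_r)$ itself or its linearization at $w_r$ along a measurably chosen subgradient of dual norm at most $G(z_r)$. Let $\eta_r=\eta/\sqrt r$. We consider two kinds of update.

* **Mirror updates.** Here $w_{r+1}=\arg\min_{w\in\mathcal W}\{\eta_r\psi_r(w)+\mathrm{Br}(w,w_r)\}$, where $\mathrm{Br}$ is the Bregman divergence of $R$. We assume that $R$ is differentiable at the iterates and $\mathrm{Br}(w^*,w_1)\le D^2$. This covers online mirror descent (OMD), including gradient descent, and implicit online learning (IOL).
* **Leader updates.** Here $w_r=\arg\min_{w\in\mathcal W}\{\sum_{s<r}\psi_s(w)+R(w)/\eta_r\}$, with $0\le R\le D^2$. This covers regularized dual averaging (RDA) and follow-the-regularized-leader (FTRL), including Hedge.

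The evaluation loss is $\ell_t=\ell(w_t,\cdot)$. It need not be convex or related to $\phi$. For some $\alpha\in(0,1]$ and all $w,w'$, we assume
$$\operatorname{Var}_z\ell(w,z)\le b^2,\qquad \operatorname{Var}_z\big(\ell(w,z)-\ell(w',z)\big)\le\Lambda^2\|w-w'\|^{2\alpha}.\tag{3}$$
Lipschitz losses have $\alpha=1$. The zero-one loss has $\alpha=1/2$ whenever two classifiers disagree with probability at most $\Lambda^2\|w-w'\|$.

**Theorem 4 (Main result).** *Let $\kappa=D^2+\eta^2G^2$. For either kind of update and every $t\ge1$,*
$$S_t:=\sum_{k=1}^{t-1}\frac{\mathbb E\|w_t-w_{t-k}\|^2}{(k+1)^2}\le\frac{8\kappa\log(et)}t.$$
*Under (3), $\mathbb E M_t^2\le3b^2/t+3\Lambda^2S_t^\alpha$. In particular, for $\alpha=1$,*
$$\mathbb E M_t^2\le\frac{3b^2+24\Lambda^2\kappa\log(et)}{t}.$$

Appendix A.4 contains the proof. The idea is that a convex learner can travel farther than a random walk only by lowering its population training loss. With the right weights, these decreases telescope over the lags.

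The improvement cannot be obtained from a sharper analysis of OEUVRE.

**Proposition 5.** *Let $z=(x,y)$ be uniform on $\{\pm1\}^2$ and $\ell(w,z)=\phi(w,z)=2+xw+y$. Run projected gradient descent on $[-1,1]$ with $\eta_r=1/\sqrt r$. For all deterministic weights in $[0,1]$,*
$$\mathbb E\big(L_t^{\rm O}-\overline{\ell_t}\big)^2\ge\frac1{8\sqrt t}.$$

Without convexity, a smaller polynomial gain remains on average over time.

**Proposition 6.** *Let $\Phi:\mathbb R^d\to[0,A]$ have a $\beta$-Lipschitz gradient in the Euclidean norm. Let $w_{r+1}=w_r-\eta_rg_r$, where $\mathbb E[g_r\mid\mathcal F_{r-1}]=\nabla\Phi(w_r)$ and $\mathbb E\|g_r\|^2\le G^2$. Under (3) with $\alpha=1$,*
$$\frac1T\sum_{t=2T+1}^{3T}\mathbb E M_t^2=O(T^{-3/4}).$$

These propositions are proved in Appendices A.5 and A.6.

## 5 Optimality and Concentration of $(L_t)$

### 5.1 Minimax Lower Bounds

In this subsection, an *estimator* $\widehat L$ is any possibly randomized function of $z_1,\dots,z_t$. It may be designed with full knowledge of the learner and the losses. Only $\mathcal D$ is unknown.

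A *modulus* is a nondecreasing subadditive function $\omega:\{0,1,\dots\}\to[0,b]$ with $\omega(0)=0$. A learner is *$\omega$-stable* up to time $t$ if its losses lie in $[0,b]$ and, for every history,
$$\|\ell_s-\ell_{s'}\|_\infty\le\omega(|s-s'|)\qquad(1\le s,s'\le t).$$
Put
$$\mathcal R_t(\omega)=\frac{b^2}t+\sum_{k=1}^{t-1}\frac{\omega(k)^2}{(k+1)^2}.$$

**Theorem 7.** *OPUS has $\mathbb EM_t^2\le3\mathcal R_t(\omega)$ for every $\omega$-stable learner. Conversely, for every $t\ge2$ and every modulus $\omega$, some deterministic $\omega$-stable learner on a finite sample space has*
$$\inf_{\widehat L}\sup_{\mathcal D}\mathbb E\big(\widehat L-\overline{\ell_t}\big)^2\ge c\,\mathcal R_t(\omega),$$
*where $c>0$ is an absolute constant.*

For $\omega(k)=\min\{b,\sigma k\}$ with $\sigma\le b$, we have $\mathcal R_t(\omega)\asymp b^2/t+b\sigma$. So the rate of [19] is the best that one-step stability alone can give. The next result shows that the logarithm in Theorem 4 is also necessary.

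**Theorem 8.** *Fix $t\ge2$ and consider either gradient descent or Euclidean dual averaging, with $\eta=1$. There are a finite-dimensional unit ball $\mathcal W$, a convex 1-Lipschitz training loss with a fixed subgradient rule, and a $\sqrt2$-Lipschitz evaluation loss in $[0,1]$, such that*
$$\inf_{\widehat L}\sup_{\mathcal D}\mathbb E\big(\widehat L-\overline{\ell_t}\big)^2\ge\frac{c\log t}{4t}.$$

The constructions are in Appendices A.7 and A.8. Their dimension grows with $t$, so they establish optimality among dimension-free bounds.

### 5.2 Computable Confidence Intervals and Sequences

Assume that $\ell(w,z)\in[0,b]$ and that $\ell(\cdot,z)$ is $\Lambda$-Lipschitz for every $z$. For levels with $c_j\ge1$, set $r_j=\Lambda\|w_{c_j}-w_{c_{j+1}}\|$ if $c_{j+1}\ge1$, and $r_j=b/2$ otherwise. Summing over these levels, define
$$Q_t=\sum_{i,j}\frac{r_ir_j}{\max\{n_i,n_j\}},\qquad W_t(\delta)=\sqrt{\Big(Q_t+\frac{b^2}t\Big)\log\frac{1+tQ_t/b^2}{\delta^2}}.$$
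Both can be computed from the stored models.

**Theorem 9.** *For every learner and $\delta\in(0,1)$:*

*(a) $\mathbb P(|M_t|\ge W_t(\delta))\le\delta$ for each $t$.*

*(b) $\mathbb P\big(\exists t\ge1:\ |M_t|\ge W_t(\delta/(t^2+t))\big)\le\delta$.*

*(c) For the learners of Theorem 4,*
$$\mathbb EW_t(\delta)=O\left(\sqrt{\frac{\log t\,(\log\log t+\log(1/\delta))}{t}}\right).$$

The proof is in Appendix A.9. Coverage requires no stability assumption. For the learners of Theorem 4 and fixed $\delta$, the confidence sequence in (b) has expected width $O(\log t/\sqrt t)$. The corresponding widths in [19, Theorem 8] are $O(t^{-1/4})$.

## 6 Estimation with Constant Time and Memory

OEUVRE makes two evaluations per sample and uses constant memory. Nearly all of our gain survives under the same restrictions. We update one random link per step, and use a larger base to reduce the number of levels.

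**Theorem 10.** *Consider the learners of Theorem 4 and an evaluation loss as in Section 5.2. There are unbiased estimators that make at most two loss evaluations per sample, know no problem constants or horizon, and have mean squared error:*

*(a) $O(\log^2t/t)$, with $O(\log t)$ stored models;*

*(b) $O_K(t^{-1+1/K}\log t)$, with at most $4K$ stored models, for any fixed integer $K\ge2$.*

Appendix A.10 gives the construction. Already $K=3$ improves polynomially on $t^{-1/2}$.

## 7 Discussion

For the standard convex online learners, estimating the loss of the current model costs only a logarithmic factor more than estimating the loss of a fixed one. In general that factor cannot be removed.

Theorem 8 uses an evaluation loss that differs from the training loss, and we do not know whether the logarithm is needed when they coincide. We also do not claim that Proposition 6 or the memory trade-off in Theorem 10 is optimal. Our results are theoretical and assume i.i.d. data. An empirical comparison and an extension to drifting streams remain to be done.

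## A Deferred Proofs

### A.1 Proof of Lemma 1

The checkpoint $c_j(t)$ changes exactly at the times when $n_j=B^j$, that is, when $t+1\in\mathcal T_j$. Since $\mathcal T_{j+1}\subseteq\mathcal T_j$, the checkpoint $c_{j+1}$ changes only when $c_j$ does. Hence $p_j(c)$ is well defined.

At the last time that $(j,c)$ is open, $p_j(c)$ has age $n_{j+1}<2B^{j+1}$. Also $p_j(c)<c$. So while $(j,c)$ is open, either $p_j(c)\le0$ or $(j+1,p_j(c))$ is open. Every model needed in step 2 is therefore in memory, and step 3 outputs (2).

An interval of $2B^j-1$ integers contains at most two points of $\mathcal T_j$. For $B=2$, there are $\lceil\log_2t\rceil$ levels with $2^j<t$. Each remaining level has at most one grid point $c$ in $[1,t]$, and by nesting it is the same point for all of them. At these levels $p_j(c)\le c-2^j\le0$. They therefore share one model and one running sum, and their digits can be drawn when first needed. ∎

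### A.2 Proof of Theorem 2

Condition on the grids, and let $H_u=\sum_{j:\,1\le c_j\le u}d_j/n_j$. This function is determined by $\mathcal F_{u-1}$, and $\sum_{u=1}^tH_u=\sum_jd_j=\ell_t$. Thus
$$M_t=\sum_{u=1}^t\big(H_u(z_u)-\overline{H_u}\big)\tag{4}$$
is a sum of martingale differences, and has mean zero.

The functions $d_i$ and $d_j$ occur together in $\min\{n_i,n_j\}$ of the $H_u$. Hence
$$\mathbb E[M_t^2\mid\text{grids}]=\sum_u\|H_u\|_{\rm v}^2=\sum_{i,j}\frac{\langle d_i,d_j\rangle_{\rm v}}{\max\{n_i,n_j\}}.$$
Only finitely many $d_j$ are nonzero. Substitute $1/\max\{n_i,n_j\}=\sum_{m>\max\{i,j\}}(1/n_{m-1}-1/n_m)$ and use $\sum_{j<m}d_j=\ell_t-\ell_{c_m}$. This gives
$$\mathbb E[M_t^2\mid\text{grids}]=\sum_{m\ge1}\Big(\frac1{n_{m-1}}-\frac1{n_m}\Big)\|\ell_t-\ell_{t+1-n_m}\|_{\rm v}^2.$$

Now average over the grids. Each integer $n\ge2$ lies in exactly one range $[2^m,2^{m+1})$, and $\mathbb P(n_m=n)=2^{-m}$. On this event, $n'=n_{m-1}$ is determined by $n'\equiv n \pmod{2^{m-1}}$. The coefficient of $\|\ell_t-\ell_{t+1-n}\|^2_{\rm v}$ is $2^{-m}(n-n')/(nn')$. There are two cases.

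* If $n<3\cdot2^{m-1}$, then $n'=n-2^{m-1}\in[n/2,2n/3]$. The coefficient is $1/(2nn')\in[3/(4n^2),1/n^2]$.
* Otherwise $n'=n-2^m\in[n/3,n/2]$. The coefficient is $1/(nn')\in[2/n^2,3/n^2]$.

Setting $n=k+1$ finishes the proof. ∎

### A.3 Proof of Corollary 3

Fix the weights. Put $\rho_u=\prod_{i=u+1}^t(1-\gamma_i)$ for $1\le u\le t$, and $\rho_0=\sigma_1=0$. Unrolling (1) gives
$$V_t^\uparrow=\sum_{u=1}^th_u^2,\qquad h_u=(\rho_u-\rho_{u-1})b+\rho_{u-1}\sigma_u.$$
Since
$$\rho_u\ell_u-\rho_{u-1}\ell_{u-1}=(\rho_u-\rho_{u-1})\ell_u+\rho_{u-1}(\ell_u-\ell_{u-1}),$$
this function has seminorm at most $h_u$. For $0\le s<t$, it follows that
$$\|\ell_t-\ell_s\|_{\rm v}\le\|\ell_t-\rho_s\ell_s\|_{\rm v}+(1-\rho_s)b\le2\sum_{u=s+1}^th_u.$$
The bound for $s=0$ also applies to $s<0$.

Hardy's inequality [14] states that $\sum_{k\ge1}(k^{-1}\sum_{i\le k}x_i)^2\le4\sum_ix_i^2$ for $x_i\ge0$. Apply it with $x_i=h_{t+1-i}$ for $i\le t$ and $x_i=0$ otherwise. We obtain $\mathcal E_t\le16V_t^\uparrow$, and Theorem 2 gives the claim. ∎

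### A.4 Proof of Theorem 4

Since $S_1=0$, fix $t\ge2$. Write $\Delta_r=\mathbb E\Phi(w_r)-\Phi(w^*)\ge0$ and $e_r=\kappa/(2r)$.

**Lemma 11.** *For either kind of update, there are $q_1,\dots,q_{t-1}\ge0$ such that*
$$\tfrac12\mathbb E\|w_t-w_s\|^2\le\sum_{r=s}^{t-1}(q_s-q_r+e_r)\quad(1\le s<t),\tag{5}$$
$$\sum_{r<t}q_r\le D^2+\sum_{r<t}e_r.\tag{6}$$

*Proof.* The function $\psi_r$ is convex and $G(z_r)$-Lipschitz. It lies below $\phi(\cdot,z_r)$ and agrees with it at $w_r$. Hence, for all $w$,
$$\psi_r(w)+\frac{\|w-w_r\|^2}{2\eta_r}\ge\phi(w_r,z_r)-\frac{\eta_rG(z_r)^2}2.\tag{7}$$
Define
$$Y_r(u)=\phi(u,z_r)-\phi(w_r,z_r)+\eta_rG(z_r)^2/2.$$
The iterates are square integrable in both cases, as checked below. Since $z_r$ is independent of $\mathcal F_{r-1}$, for $s\le r$ we have
$$\mathbb EY_r(w_s)\le\Delta_s-\Delta_r+\frac{\eta_rG^2}2,\qquad \mathbb EY_r(w^*)\le-\Delta_r+\frac{\eta_rG^2}2.\tag{8}$$

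*Mirror updates.* The three-point inequality for a proximal step [5] states that, for all $u\in\mathcal W$,
$$\eta_r\psi_r(u)+\mathrm{Br}(u,w_r)\ge\eta_r\psi_r(w_{r+1})+\mathrm{Br}(w_{r+1},w_r)+\mathrm{Br}(u,w_{r+1}).$$
Using $\mathrm{Br}(u,w)\ge\frac12\|u-w\|^2$ and (7), we obtain
$$\mathrm{Br}(u,w_{r+1})-\mathrm{Br}(u,w_r)\le\eta_rY_r(u).\tag{9}$$
The choice $u=w_r$ gives $\|w_{r+1}-w_r\|\le\eta_rG(z_r)$, which proves square integrability.

Set $q_r=\eta_r\Delta_r$. Sum (9) over $s\le r<t$ with $u=w_s$, and apply (8). Since $\eta_r\Delta_s\le q_s$ and $\eta_r^2G^2/2\le e_r$, we get (5). Summing over $1\le r<t$ with $u=w^*$ gives (6).

*Leader updates.* Here $\mathcal W$ is bounded, because $R$ is bounded and strongly convex. Let
$$F_r=\sum_{s<r}\psi_s+R/\eta_r,\qquad P_r(u)=F_r(u)-F_r(w_r).$$
Strong convexity gives $P_r(u)\ge\|u-w_r\|^2/(2\eta_r)$. Using $R\ge0$ and (7),
$$F_{r+1}(w_{r+1})-F_r(w_r)\ge P_r(w_{r+1})+\psi_r(w_{r+1})\ge\phi(w_r,z_r)-\frac{\eta_rG(z_r)^2}2.$$
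Also $F_{r+1}(u)-F_r(u)\le\phi(u,z_r)+D^2/(2\eta\sqrt r)$. Subtracting,
$$P_{r+1}(u)-P_r(u)\le Y_r(u)+\frac{D^2}{2\eta\sqrt r}.\tag{10}$$

Set $q_r=\eta_t\Delta_r$. For $r<t$,
$$\eta_t\Big(\frac{\eta_rG^2}2+\frac{D^2}{2\eta\sqrt r}\Big)\le e_r.$$
Multiply (10) by $\eta_t$, sum over $s\le r<t$ with $u=w_s$, and apply (8). Since $P_s(w_s)=0$, this gives (5). Summing from $r=1$ with $u=w^*$ gives (6), because $P_t\ge0$ and $\eta_tP_1(w^*)\le D^2$. ∎

*Proof of the theorem.* Let $n=t-1$. For $1\le k\le n$, define
$$x_k=q_{t-k},\quad X_k=\sum_{i\le k}x_i,\quad E_k=\sum_{i\le k}e_{t-i},\quad y_k=\tfrac12\mathbb E\|w_t-w_{t-k}\|^2.$$
Then (5) reads $y_k\le kx_k-X_k+E_k$, and (6) reads $X_n\le D^2+E_n$. For $k\ge2$,
$$\frac{kx_k-X_k}{k(k-1)}=\frac{X_k}k-\frac{X_{k-1}}{k-1}.$$
These terms sum to $X_n/n-x_1\le X_n/n$. As $y_1\le E_1$,
$$\frac{S_t}2\le\frac{y_1}4+\sum_{k=2}^n\frac{y_k}{k(k-1)}\le\frac{D^2}n+\frac{E_1}4+\frac{E_n}n+\sum_{k=2}^n\frac{E_k}{k(k-1)}.$$
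On the right, $e_{t-1}$ has coefficient $5/4$, and $e_{t-i}$ has coefficient $1/(i-1)$ for $i\ge2$. In each case the coefficient of $e_{t-i}$ is at most $2/i$. Therefore
$$\frac{S_t}2\le\frac\kappa{t-1}+\kappa\sum_{i=1}^{t-1}\frac1{i(t-i)}=\frac\kappa{t-1}+\frac{2\kappa}t\sum_{i=1}^{t-1}\frac1i\le\frac{4\kappa\log(et)}t.$$

Finally, $\sum_{k\ge1}(k+1)^{-2}\le1$. So for every $t\ge1$, (3) and Jensen's inequality give $\mathcal E_t\le b^2/t+\Lambda^2S_t^\alpha$. Theorem 2 completes the proof. ∎

### A.5 Proof of Proposition 5

Use the numbers $\rho_u$ from Appendix A.3, and put $\delta_u=\rho_u-\rho_{u-1}$ and $w_0=0$. Then $L_t^{\rm O}=\sum_u(\rho_u\ell_u-\rho_{u-1}\ell_{u-1})(z_u)$. By martingale orthogonality, its mean squared error is
$$\sum_{u=1}^t\mathbb E\big[(a_u+\delta_uw_u)^2+\delta_u^2\big],\qquad a_u=\rho_{u-1}(w_u-w_{u-1}).$$
Since $|w_u|\le1$, we have $a_u^2\le2(a_u+\delta_uw_u)^2+2\delta_u^2$. Each bracket is thus at least $(a_u^2+\delta_u^2)/3$.

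At least one of the two possible gradient steps stays in $[-1,1]$. Hence $\mathbb E(w_u-w_{u-1})^2\ge1/(2t)$ for $2\le u\le t$. The error is therefore at least $X/3$, where $X=\sum_u(\rho_{u-1}^2/(2t)+\delta_u^2)$. Moreover,
$$1=\rho_t^2-\rho_0^2=\sum_u(2\rho_{u-1}\delta_u+\delta_u^2)\le(\sqrt{2t}+1)X.$$
The claim follows from $3(\sqrt{2t}+1)\le8\sqrt t$. ∎

### A.6 Proof of Proposition 6

Smoothness gives
$$\mathbb E\Phi(w_{r+1})\le\mathbb E\Phi(w_r)-\eta_r\mathbb E\|\nabla\Phi(w_r)\|^2+\beta\eta_r^2G^2/2.$$
Summing yields $\sum_{r=T}^{3T}\eta_r\mathbb E\|\nabla\Phi(w_r)\|^2\le C_0:=A+\frac32\beta\eta^2G^2$.

Let $2T<t\le3T$ and $k\le T$. Split $w_t-w_{t-k}$ into its martingale part and its drift, and apply Cauchy–Schwarz to the drift:
$$\mathbb E\|w_t-w_{t-k}\|^2\le\frac{2k\eta^2G^2}T+\frac{2k\eta}{\sqrt T}\sum_{r=t-k}^{t-1}\eta_r\mathbb E\|\nabla\Phi(w_r)\|^2.$$
Each $r$ appears for at most $k$ values of $t$. The average over $t$ is therefore at most $2k\eta^2G^2/T+2\eta C_0k^2T^{-3/2}$.

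Use this for $k\le k_0=\lceil T^{3/4}\rceil$, and use $\|\ell_t-\ell_{t-k}\|_{\rm v}\le2b$ for larger $k$. The average of $\mathcal E_t$ is at most
$$\Lambda^2\Big(\frac{2\eta^2G^2\log(eT)}T+\frac{2\eta C_0k_0}{T^{3/2}}\Big)+\frac{4b^2}{k_0}=O(T^{-3/4}).$$
Now apply Theorem 2. ∎

### A.7 Proof of Theorem 7

The upper bound follows from Theorem 2. For the lower bound, the learner introduces at each time scale a coordinate about which the earlier samples say nothing.

**The learner.** Let $J=\lfloor\log_2t\rfloor$. For $0\le j<J$, put
$$s_j=t+1-2^{j+1},\qquad \pi_j(s)=\min\{1,\max\{0,(s-s_j)/2^j\}\}.$$
The ramps $\pi_j$ rise on intervals with disjoint interiors, and $\pi_j(t)=1$. Let $a_0=\omega(1)/5$ and $a_j=(\omega(2^j)-\omega(2^{j-1}))/5$ for $1\le j<J$. At the last level, set $s_J=0$, $\pi_J\equiv1$ and $a_J=b/4$.

A sample is an array with entries $z^{j,i}\in\{-1,0,1\}$, for $0\le j\le J$ and $1\le i\le2^t$. Let $\Omega_j$ be the event that some $i$ has $z_u^{j,i}=0$ for all $u\le s_j$. Let $I_j$ be the first such $i$, or $1$ if there is none. For $1\le s\le t$, define
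$$\ell_s(z)=\frac b2+\sum_{j=0}^Ja_j\pi_j(s)\,z^{j,I_j}.$$
Since $\pi_j(s)>0$ requires $s>s_j$, this function depends only on $z_1,\dots,z_{s-1}$. Its values lie in $[0,b]$, because $\sum_ja_j\le b/5+b/4$.

**Stability.** Consider a time interval of length $k\ge1$. The ramps with $2^j\le k$ change the loss by at most $\omega(k)/5$ in total. At most two longer ramps vary on the interval. By subadditivity, each of these contributes at most
$$\frac{\omega(2^j)}5\cdot\frac k{2^j}\le\frac{\lceil2^j/k\rceil\,\omega(k)}5\cdot\frac k{2^j}\le\frac{2\omega(k)}5.$$
The total is at most $\omega(k)$, so the learner is $\omega$-stable.

**The prior.** Put $m_j=t-s_j$ and $\epsilon_j=1/(2\sqrt{m_j})$. Draw independent uniform signs $\theta_{j,i}$. Under $\mathcal D_\theta$ the entries are independent. The entry $z^{j,i}$ equals $0$ with probability $1/2$, and $\pm1$ with probability $(1\pm\epsilon_j\theta_{j,i})/4$. Then
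$$\overline{\ell_t}=\frac b2+\frac12\sum_ja_j\epsilon_j\theta_{j,I_j},\qquad \mathbb P(\Omega_j)\ge1-(1-2^{-t})^{2^t}\ge\frac12.$$
The minimax risk is at least the expected posterior variance of $\overline{\ell_t}$.

**The posterior variance.** Condition on the positions of the zeros in $z_1,\dots,z_t$. These are independent of $\theta$, and they determine every $I_j$ and $\Omega_j$. The likelihood factorizes over coordinates, so the $\theta_{j,i}$ remain independent given all the data.

On $\Omega_j$, coordinate $(j,I_j)$ shows $m\le m_j$ nonzero signs $\xi_1,\dots,\xi_m$. The posterior mean of $\theta_{j,I_j}$ is $\tanh(\lambda\sum_l\xi_l)$, where $\lambda=\operatorname{artanh}\epsilon_j\le4\epsilon_j/3$. Its second moment is at most
$$\lambda^2(m+m^2\epsilon_j^2)\le\frac{16}9\cdot\frac14\cdot\frac54=\frac59.$$
So the expected posterior variance of this sign, given $\Omega_j$, is at least $4/9$. The Bayes risk is therefore at least
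$$\sum_{j=0}^J\frac{a_j^2\epsilon_j^2}4\cdot\frac49\cdot\frac12=\sum_{j=0}^J\frac{a_j^2}{72m_j}\ge\frac1{144}\sum_{j<J}\frac{a_j^2}{2^j}+\frac{b^2}{1152\,t}.\tag{11}$$

**Comparison with $\mathcal R_t(\omega)$.** For $j<J$,
$$2^{-j/2}\omega(2^j)=5\sum_{i\le j}2^{-(j-i)/2}\,(2^{-i/2}a_i).$$
Young's convolution inequality and $25(1-2^{-1/2})^{-2}\le300$ give
$$\sum_{j<J}2^{-j}\omega(2^j)^2\le300\sum_{j<J}2^{-j}a_j^2.$$
For $2^j\le k<2^{j+1}$ we have $\omega(k)\le2\omega(2^j)$. Also $\sum_{k\ge2^j}(k+1)^{-2}\le2^{-j}$, so the lags $k\ge2^J$ contribute at most $2b^2/t$. Hence
$$\mathcal R_t(\omega)\le\frac{3b^2}t+1200\sum_{j<J}\frac{a_j^2}{2^j}.$$
Together with (11), this proves the theorem. ∎

### A.8 Proof of Theorem 8

Take the learner of Theorem 7 for $b=1$ and $\omega(k)=\min\{1,\sqrt{k/t}\}$. Then
$$\mathcal R_t(\omega)\ge\frac1t\sum_{k=1}^{t-1}\frac1{4k}\ge\frac{\log t}{4t}.$$
Let $\mathcal H$ be the finite set of words of length at most $t-1$ over its sample space. Let $\ell^h$ be its loss function after history $h\in\mathcal H$. We realize these functions along the iterates of the given algorithm.

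**The training loss.** Index the coordinates by the nonempty words of $\mathcal H$. Let $\mathcal W$ be the Euclidean unit ball, $R=\frac12\|\cdot\|^2$ and $w_1=0$. In the style of the classical construction [17], put
$$\phi(w,z)=\max\Big\{0,\ \max_{h:\,hz\in\mathcal H}(-w_{hz})\Big\}.$$
This function is convex and 1-Lipschitz.

Suppose $w\ge0$ and its support consists of the nonempty prefixes of a word $h$ of length $s-1\le t-2$. Then $\phi(w,z)=w_{hz}=0$. Hence $-\tau\mathbf e_{hz}$ is a subgradient for every $\tau\in[0,1]$, where $\mathbf e_{hz}$ is the coordinate vector. Choose $\tau=\sqrt{s/t}$ for gradient descent and $\tau=1$ for dual averaging. This rule depends only on $(w,z)$. At other points, fix any measurable choice of norm at most 1.

By induction, after a history $h$ of length $s-1\le t-1$, the iterate $w^h$ is supported exactly on the nonempty prefixes of $h$. Its nonzero entries equal $t^{-1/2}$ for gradient descent and $s^{-1/2}$ for dual averaging. Its norm is below 1, so the constraint is inactive.

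**The evaluation loss.** Let $h$ and $h'$ extend their longest common prefix by $k$ and $k'$ letters. The supports of their iterates differ in $k+k'$ coordinates, so $\|w^h-w^{h'}\|^2\ge(k+k')/t$. Comparing both histories with the common prefix gives
$$\|\ell^h-\ell^{h'}\|_\infty\le\frac{\sqrt k+\sqrt{k'}}{\sqrt t}\le\sqrt2\,\|w^h-w^{h'}\|.$$
Define the McShane extension [10]
$$\ell(w,z)=\min\Big\{1,\ \min_{h\in\mathcal H}\big(\ell^h(z)+\sqrt2\,\|w-w^h\|\big)\Big\}.$$
It lies in $[0,1]$, is $\sqrt2$-Lipschitz and satisfies $\ell(w^h,\cdot)=\ell^h$. Neither loss depends on $\mathcal D$. The estimation problem is therefore the one in Theorem 7. ∎

### A.9 Proof of Theorem 9

**Lemma 12.** *For every learner and every base $B\ge2$,*
$$\mathbb E\sum_{j:\,c_{j+1}\ge1}B^{-j}\|w_{c_j}-w_{c_{j+1}}\|^2\le16B\,S_t.$$

*Proof.* Put $N_j=\|w_t-w_{c_j}\|^2$ if $c_j\ge1$, and $N_j=0$ otherwise. Since $N_0=0$, the sum is at most
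$$2\sum_jB^{-j}(N_j+N_{j+1})\le4B\sum_{j\ge1}B^{-j}N_j.$$
The age $n_j$ is independent of the iterates. It takes each value $n\in[B^j,2B^j)$ with probability $B^{-j}$, and $B^{-2j}\le4/n^2$ on this range. The ranges are disjoint, so $\mathbb E\sum_{j\ge1}B^{-j}N_j\le4S_t$. ∎

**Parts (a) and (b).** Condition on the grids. In (4), the function $H_u$ takes values in an interval of half-length $\nu_u=\sum_{j:\,1\le c_j\le u}r_j/n_j$. This quantity is $\mathcal F_{u-1}$-measurable, and $\sum_u\nu_u^2=Q_t$. Applying Hoeffding's lemma at each step gives
$$\mathbb E\exp(\lambda M_t-\lambda^2Q_t/2)\le1\qquad(\lambda\in\mathbb R).$$
Following the method of mixtures [9], integrate over $\lambda\sim\mathcal N(0,1/v)$ with $v=b^2/t$:
$$\mathbb E\left[\sqrt{\frac v{v+Q_t}}\,\exp\Big(\frac{M_t^2}{2(v+Q_t)}\Big)\right]\le1.$$
Markov's inequality gives (a). A union bound gives (b), since $\sum_t1/(t^2+t)=1$.

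**Part (c).** Since $n_j\ge2^j$ and $\sum_{m\in\mathbb Z}2^{-|m|/2}\le6$,
$$Q_t\le\sum_{i,j}2^{-|i-j|/2}(2^{-i/2}r_i)(2^{-j/2}r_j)\le6\sum_j2^{-j}r_j^2.$$
The one level with $c_j\ge1>c_{j+1}$ satisfies $t<n_{j+1}<2^{j+2}$, so $2^{-j}r_j^2\le b^2/t$ there. Lemma 12 handles the other levels, giving $\mathbb EQ_t\le6b^2/t+192\Lambda^2S_t$.

By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb EW_t(\delta)\le\sqrt{(v+\mathbb EQ_t)\log\frac{1+\mathbb EQ_t/v}{\delta^2}}.$$
Insert the bound on $S_t$ from Theorem 4. ∎

### A.10 Proof of Theorem 10

**Construction.** Divide time into epochs $[T,2T)$, where $T$ is a power of two. For each epoch, choose integers $B\ge2$ and $K\ge1$ with $2B^{K-1}\le T/2$. Run a copy of the estimator with levels $0,\dots,K-1$ only, redefining $d_{K-1}=\ell_{c_{K-1}}$. The differences still sum to $\ell_t$.

Every checkpoint used during the epoch exceeds $T/2$. The copy can therefore start at time $T/2+1$ and ignore links involving earlier models. At most two copies are active at once, each with at most $2K$ open links and $2K$ stored models.

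At each step, a fair coin assigns the sample to the copy for the current epoch or the copy for the next. The chosen copy, if active, selects at most one open link, each with probability $1/(2K)$. It evaluates that link and multiplies the increment by $4K$. All these choices use fresh randomness. Each step costs at most two evaluations. Denote the output by $\widetilde L_t$.

**Error.** Fix $t\in[T,2T)$ and condition on the grids. The contribution of step $u$ to $\widetilde L_t$ is
$$4K\sum_{j<K:\,c_j\le u}\mathbf 1\{(j,c_j)\text{ is selected at step }u\}\,\frac{d_j(z_u)}{n_j}.$$
Given the past, its mean is $\sum_{j<K:\,c_j\le u}\overline{d_j}/n_j$. These means add up to $\overline{\ell_t}$, so the estimator is unbiased.

At most one indicator is nonzero, so the conditional second moment is $4K\sum_{j<K:\,c_j\le u}\overline{d_j^2}/n_j^2$. Martingale orthogonality and Lemma 12 now give
$$\mathbb E\big(\widetilde L_t-\overline{\ell_t}\big)^2\le4K\,\mathbb E\sum_{j<K}\frac{\overline{d_j^2}}{n_j}\le4K\big(16B\Lambda^2S_t+b^2B^{1-K}\big).$$

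For (a), take $B=2$ and $K=\log_2T-1$ when $T\ge4$. Then $B^{1-K}=4/T$.

For (b), take $B=\lfloor T^{1/K}\rfloor$ when $T\ge4^K$. Then $2B^{K-1}\le2T/B\le T/2$ and $B^{1-K}\le2^{K-1}T^{-1+1/K}$.

In the finitely many earlier epochs, output $\ell_t(z_t)$. This estimate is unbiased. To stay within two evaluations during the last of these epochs, output $2\ell_t(z_t)$ when the coin picks the current epoch and $0$ otherwise, which is also unbiased with error $O(b^2)$. Both claims now follow from Theorem 4. ∎
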